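\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{The Price of Information Criteria for Identifying Zero and Constant Coefficients in High-Dimensional Varying Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how strong the signals must be for a BIC-type criterion to classify regression coefficients as zero, constant or varying. We work with independent $\pm1$ covariates, a uniform index, Gaussian noise, a bounded number of nonzero coefficients of smoothness $d$, and $\log p\asymp n^q$ with $0<q<2/(4d+1)$. The criterion compares least squares fits. It may use any penalty that treats the covariates symmetrically, and any dictionary of $e^M$ approximation spaces that contain the constants and have leverages at most $1/2$. For $d>1/2$ we prove a trade-off between the smallest constant that it detects, the smallest variation that it detects, and $M$. For $d\ge2$ a randomized dictionary attains the trade-off, with no logarithmic gap. In particular, a criterion with polynomially many spaces cannot combine the selection rate $\sqrt{\log p/n}$ with the testing rate $n^{-2d/(4d+1)}$. If it keeps the first, the exponent of the second falls to $4d/(8d+3)$ at the least favorable $q$. For $d\ge2$, a convex double shrinkage estimator with fixed tuning parameters attains both rates, provided that nonzero coefficients with a small mean have a somewhat larger variation.

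\textbf{keywords:} Extended BIC; Group Lasso; Lower bounds; Minimax testing; Varying coefficient models.
\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eqn:model}
Y_i=\sum_{j=1}^pX_{ij}\beta_j(t_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $p$ much larger than $n$, and wish to label each $\beta_j$ as zero, constant or varying. Lian (2010) proposed two adaptive group Lasso penalties for this task, one shrinking toward zero and one toward the constants. They are tuned by a BIC-type criterion that makes one charge per constant coefficient and another per varying coefficient. His consistency theorem for the criterion assumes a bounded number of signals, all bounded away from zero. We ask how far these signals can be weakened if the charges and the approximation spaces are chosen in the best possible way.

Sufficient conditions for the consistency of particular criteria are given by Chen and Chen (2008), Wang, Li and Leng (2009) and Fan and Tang (2013) for parametric models, and by Lian (2011) for additive models. In linear regression a suitable criterion loses nothing: Gao and Aragam (2025) show that penalized best subset selection has optimal sample complexity. For nonparametric components, the optimal rates are known for testing (Ingster and Suslina, 2003) and for deciding between zero and nonzero (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017). Klopp and Pensky (2015) study minimax estimation in sparse varying coefficient models. The negative results closest in spirit to ours are the minimal penalties of Birg\'e and Massart (2007) and the conflict between selection consistency and minimax estimation found by Yang (2005). Both concern estimation risk.

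We find a conflict within the selection problem itself, caused by the presence of three labels. Our example is the favorable setting of independent $\pm1$ covariates and Gaussian noise, with $\log p\asymp n^q$ and $0<q<2/(4d+1)$, where $d$ is the smoothness. First, for $d>1/2$, we prove a lower bound that holds for all symmetric penalties and all dictionaries satisfying a leverage condition. It shows that a criterion is suboptimal by a power of $n$ unless the logarithm of its number of approximation spaces is itself a power of $n$. Second, for $d\ge2$, we construct criteria that attain the bound for every dictionary size. Third, again for $d\ge2$, we show that the unweighted double penalty identifies the model at signal strengths where no criterion of polynomial size does, and that it loses this ability when tuned by a BIC-type criterion. We are not aware of earlier lower bounds of this kind.

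Section 2 defines the criteria and Section 3 states the trade-off. Section 4 treats the double penalty, and Section 5 concludes. All proofs are in the Appendix.

\section{Information criteria with three types of coefficients}
All quantities may depend on $n$, except the smoothness $d$, the exponent $q$ and an integer $S\ge1$. We write $a_n\gg b_n$ if $b_n=o(a_n)$. Let $\ell$ be the largest integer less than $d$. Let $\mathcal H$ be the set of functions on $[0,1]$ with $\|f\|_\infty\le1$ and $|f^{(\ell)}(t)-f^{(\ell)}(s)|\le|t-s|^{d-\ell}$. Put $\bar f=\int_0^1f$ and $\|f\|_c=\|f-\bar f\|_{L_2}$.

There are three pairs of labels to separate, and we give each its own signal strength. Take $0<\rho_0\le1/2$, $\rho_1>0$ and $\rho_0\le\rho_2\le\infty$. The class $\Theta=\Theta(\rho_0,\rho_1,\rho_2)$ consists of all $\beta\in\mathcal H^p$ with at most $S$ nonzero components, each of which satisfies one of the following:
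\begin{itemize}
\item[(a)] $\beta_j$ is constant and $|\bar\beta_j|\ge\rho_0$;
\item[(b)] $|\bar\beta_j|\ge\rho_0$ and $\|\beta_j\|_c\ge\rho_1$;
\item[(c)] $\|\beta_j\|_c\ge\rho_2$.
\end{itemize}
A procedure is \emph{consistent} if it gets all $p$ labels right with probability tending to one, uniformly over $\Theta$.

A \emph{dictionary} $\mathcal D$ is a family of at most $e^M$ linear spaces of functions, each containing the constants, where $M\ge1$. A \emph{model} $m$ assigns to each covariate the zero space, the constants, or a member of $\mathcal D$, with at most $S$ nonzero assignments. These choices give the labels zero, constant and varying. An \emph{information criterion} is
\begin{equation}\label{eqn:ic}
\IC(m)=n\log\RSS(m)+\pi(m),
\end{equation}
where $\RSS(m)$ is the residual sum of squares of the least squares fit. The penalty $\pi$ is any real function that is invariant under permutations of the covariates. It need not be additive or a function of dimension. Both $\mathcal D$ and $\pi$ may depend on $\Theta$, on $t_1,\ldots,t_n$ and on independent randomization.

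For example, one spline space of dimension $K$ and
\[
\pi=C_n\{d_1\log n+d_2K\log(n/K)\},
\]
where $d_1$ and $d_2$ count the constant and varying coefficients, give the least squares form of Lian's criterion. If the criterion also chooses the number of equally spaced knots for each coefficient, then $M=O(\log n)$. Free knots and subsets of a basis lead to larger $M$.

\section{Asymptotic results}
Let $P_V$ be the orthogonal projection of $R^n$ onto $\{(f(t_i))_{i\le n}:f\in V\}$. We use the following conditions.
\begin{itemize}
\item[(c1)] The $X_{ij}$ are uniform on $\{-1,1\}$, the $t_i$ are uniform on $[0,1]$, the $\epsilon_i$ are $N(0,1)$, and all are independent.
\item[(c2)] $d>1/2$ and $L:=\log p\asymp n^q$, with $0<q<2/(4d+1)$.
\item[(c3)] With probability tending to one, every $P_V$, $V\in\mathcal D$, has rank at least two and diagonal entries at most $1/2$.
\item[(c4)] With probability tending to one uniformly over $\Theta$, the selected model $\hat m$ has $\IC(\hat m)\le\IC(m)$ for every $m$ that contains at most one covariate.
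\end{itemize}
A lower bound under (c1) applies to any class of distributions that includes this design. Condition (c3) excludes spaces that nearly interpolate an observation. It holds for splines of a fixed order at least two with at most $n^{1-c}$ equally spaced knots, and for their subspaces that properly contain the constants. Condition (c4) holds for exhaustive search, and for stepwise searches that start from the best model of size at most one and never increase the criterion.

We begin with a benchmark. Each of the rates
\[
r_0=\sqrt{L/n},\qquad r_1=n^{-2d/(4d+1)},\qquad r_2=(\sqrt L/n)^{2d/(4d+1)}
\]
is familiar from the two-label problems cited above, and the three are compatible.

\begin{thm}\label{thm:bench} (Arbitrary procedures) Assume (c1) and (c2). If $\rho_l=o(r_l)$ for some $l\in\{0,1,2\}$, no procedure is consistent. If $d\ge2$ and $\rho_l\gg r_l$ for all three $l$, a consistent procedure exists.
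\end{thm}

For information criteria, $r_1$ must be replaced by a rate that depends on $\rho_0$ and $M$. Define
\begin{equation}\label{eqn:rate}
\eta_*=\frac{(r_0/\rho_0)^2}{\sqrt{M(M+L)}},\qquad r_3=\Big(\frac{\eta_*}n\Big)^{d/(2d+1)},\qquad r_{\IC}=\max\{r_1,\min(r_2,r_3)\}.
\end{equation}

\begin{thm}\label{thm:lower} (Lower bound) Assume (c1), (c2) and $\rho_0\ge r_0$. If $\rho_1=o(r_{\IC})$, then no information criterion satisfying (c3) and (c4) is consistent. This holds even if $S=1$ and $\rho_2=\infty$.
\end{thm}

\begin{thm}\label{thm:upper} (Attainability) Assume (c1), (c2) and $d\ge2$, and let $M\ge1$ be any sequence. Suppose that $\rho_0\gg r_0$, $\rho_1\gg r_{\IC}$ and $\rho_2\gg r_2$. Then there are a randomized dictionary of at most $e^M$ spaces satisfying (c3), and an additive penalty, for which the minimizer of (\ref{eqn:ic}) is consistent.
\end{thm}

To read off the exponents, suppose that constants are to be found at nearly the optimal rate, $\rho_0=r_0n^{o(1)}$, and let $M=n^{\kappa+o(1)}$. Then $r_{\IC}=n^{-\gamma+o(1)}$ with
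\[
\gamma=\min\left[\frac{2d}{4d+1},\ \max\left\{\frac{d(2-q)}{4d+1},\ \frac{d\,(2+\kappa+\max(\kappa,q))}{4d+2}\right\}\right].
\]
The optimal exponent is retained if and only if $\kappa+\max(\kappa,q)\ge2/(4d+1)$. A dictionary of polynomial size has $\kappa=0$, so it loses a power of $n$ for every $q$ in (c2). The loss is not monotone in the dimension. It is greatest at $q=2/(8d+3)$, where $\gamma=4d/(8d+3)$. This lies strictly between the testing exponent $4d/(8d+2)$ and the estimation exponent $4d/(8d+4)$.

Here is a heuristic explanation for a single space of dimension $K\gg L$. To find the constants, the charge for a constant must be at most about $n\rho_0^2$. To exclude $p$ irrelevant covariates, the charge for a varying coefficient must exceed $K$ by a multiple of $\sqrt{KL}$. The difference of the two charges is the critical value for testing constancy, and it can exceed $K$ only by about $n\rho_1^2$. So $n\rho_0^2+n\rho_1^2$ must be at least of order $\sqrt{KL}$, although at most $S$ coefficients need a test of constancy. A richer dictionary can partly evade this argument by maximizing over many small spaces. The rate $r_3$ measures how much can be gained in that way.

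\section{Tuning the double Lasso penalty}
Let $\|f\|_n^2=\sum_if(t_i)^2$ and $\|f\|_{n,c}=\min_{b\in R}\|f-b\|_n$. Consider the estimator that minimizes
\begin{equation}\label{eqn:double}
\frac12\sum_i\Big(Y_i-\sum_jX_{ij}f_j(t_i)\Big)^2+\lambda_1\sum_j\|f_j\|_n+\lambda_2\sum_j\|f_j\|_{n,c}.
\end{equation}
Each $f_j$ ranges over a space of splines of fixed order at least $d+1$, with equally spaced dyadic knots and dimension of order $n^{2/(4d+1)}$. This is the double penalty of Lian (2010), with unit weights and with empirical norms in place of the norms of B-spline coefficients. A BIC-type rule chooses $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)\times[0,\infty)$ to minimize
\begin{equation}\label{eqn:tune}
n\log\RSS_\lambda+\pi(d_1,d_2)
\end{equation}
among fits with at most $S$ nonzero coefficients. Here $\RSS_\lambda$ is computed either from the shrunken fit, as in Lian (2010), or after a least squares refit.

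\begin{thm}\label{thm:double} Assume (c1), (c2) and $d\ge2$.
\begin{itemize}
\item[(i)] If $\rho_0\gg r_0$, $\rho_1\gg r_1$ and $\rho_2\gg L^{1/4}r_1$, then (\ref{eqn:double}) is consistent for a deterministic choice of $\lambda$.
\item[(ii)] Suppose that $\rho_0\ge r_0$ and $\rho_1=o(r_{\IC})$, with $M=1$ in (\ref{eqn:rate}). Then neither version of (\ref{eqn:tune}) is consistent, for any deterministic $\pi$ with $\pi(1,0)\ge\pi(0,0)$.
\end{itemize}
\end{thm}

Both parts apply, for instance, when $\rho_0=r_0\log n$, $\rho_1=r_1\log n$ and $\rho_2=L^{1/4}r_1\log n$. The solution path then contains the true labels with probability tending to one, but no rule of the form (\ref{eqn:tune}) with $\pi(1,0)\ge\pi(0,0)$ finds them consistently.

\section{Conclusion}
Under (c1)--(c4) and for $d\ge2$, the rate $r_{\IC}$ marks how far the signal conditions for a least squares information criterion can be weakened. It is the criterion that causes the loss, since two separate thresholds, or two convex penalties, avoid it.

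We have not proved attainability for $1/2<d<2$. The upper bounds use the independent design and knowledge of $\Theta$, and those in Theorems \ref{thm:bench} and \ref{thm:double} use the noise level. Procedures that screen or reweight the covariates first need not satisfy (c4), so the lower bounds do not cover a criterion applied after adaptive weighting.

\section*{Appendix}
We write $X_j$ for the $j$th column of the design, $f(t)$ for $(f(t_i))_{i\le n}$, $\circ$ for the entrywise product, and $|w|$ for the vector of absolute values. The projection onto constant vectors is $P_0$, and $Q_V=P_V-P_0$ has rank $k_V$. The abbreviation w.h.p.\ means with probability tending to one.

\medskip
\textit{Notation for the lower bounds.} Let $\xi\sim N(0,I_n)$, and let $\KL(w)$ be the Kullback--Leibler divergence of the law of $w$ from that of $\xi$. We use the standard inequality
\begin{equation}\label{eqn:ent}
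P'(A)\le\frac{\KL(P'\|P)+\log2}{\log\{1/P(A)\}}.
\end{equation}
Suppose that only $\beta_j$ is nonzero. Given $t$, the vector $X_j\circ Y$ is then independent of the covariates and distributed as $\beta_j(t)+\xi$. The model that assigns $V$ to covariate $j$ alone has $\RSS=\|(I-P_V)(X_j\circ Y)\|^2$.

Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For $r_1/\log n\le\rho=o(1)$, put $J=\lfloor c\rho^{-1/d}\rfloor$ and
\[
g(s)=\rho\sum_{l=1}^J\omega_l\varphi(Js-l+1),
\]
with independent uniform signs $\omega_l$. This is the usual prior of nonparametric testing. We have $\bar g=0$ and $\|g\|_c=\rho$. For small $c$ and large $n$, both $g$ and $\rho_0+g$ lie in $\mathcal H$. Since $J=o(n/\log n)$, w.h.p.\ each of the $J$ intervals contains at most $2n/J$ design points. Call such $t$ \emph{regular}. For regular $t$, write $g(t)=\sum_l\omega_lg_l$. The vectors $g_l$ have disjoint supports and
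\begin{equation}\label{eqn:eta}
\|g_l\|^2\le\eta:=2\|\varphi\|_\infty^2n\rho^2/J\asymp n\rho^{2+1/d}.
\end{equation}
Put $w=g(t)+\xi$.

\medskip
\textit{Notation for the upper bounds.} Here $d\ge2$, and all probability statements are uniform over $\Theta$. Consider the nested spline spaces of a fixed order at least $d+1$ with equally spaced dyadic knots, and write $W_k$ for the one of dimension $k+1$. Choose
\[
K\asymp n^{2/(4d+1)},\qquad K_2\asymp(n/\sqrt L)^{2/(4d+1)},\qquad K_2\le K.
\]
Then $L=o(K)$, $K^4=o(n)$, $nK^{-2d}\asymp nr_1^2\asymp\sqrt K$ and $nK_2^{-2d}\asymp nr_2^2\asymp\sqrt{K_2L}$.

We use three standard facts about splines (de Boor, 2001; Huang, 2003). Members of $\mathcal H$ are within uniform distance $Ck^{-d}$ of $W_k$. Functions in $W_K$ satisfy $\|f\|_\infty^2\le CK\|f\|_{L_2}^2$. Finally, w.h.p.\ $\|f\|_n^2\asymp n\|f\|_{L_2}^2$ uniformly on $W_K$.

Let $\Phi$ be an $n\times(K+1)$ matrix with orthonormal columns. Its first column is $\mathbf 1/\sqrt n$, and its first $k+1$ columns span $W_k$ at the design points. W.h.p.\ its rows satisfy $\|\Phi_i\|^2\le CK/n$. Put
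\[
Z_j=\mathrm{diag}(X_j)\Phi,\quad \mu_j=\Phi^T\beta_j(t),\quad \xi_j=Z_j^T\epsilon,\quad z_j=\mu_j+\xi_j,\quad e=Y-\sum_jZ_j\mu_j,
\]
and $Z=(Z_1,\ldots,Z_p)$. Then $Z_j^TZ_j=I$, and each $\xi_j$ is standard normal given the design. Write $z_j=(x_j,y_j)\in R\times R^K$, and let $y_j^{(k)}$ consist of the first $k$ entries of $y_j$.

When $\rho_0\gg r_0$, put $a_0=\min(n\rho_0^2,K)\gg L$. Our criteria use subspaces $V$ of $W_K$. They charge $a_0/8$ for each constant coefficient and $a_0/8+\tau_V$ for each coefficient assigned to $V$. Regarding $Q_V$ as a projection of $R^K$, define
\[
D(y)=\max_{V\in\mathcal D}\{\|Q_Vy\|^2-\tau_V\}.
\]
The dictionary always includes $W_{K_2}$, with $\tau=K_2+4\sqrt{K_2L}$. Its term in the maximum is denoted by $D_2(y)$.

\bigskip
\textit{Proof of Theorem \ref{thm:bench}.} If $\rho_1=o(r_1)$, take $\rho=\max(\rho_1,r_1/\log n)$. By Lemma \ref{lem:prior}(i), $\KL(w)\to0$ for regular $t$. So $\beta_1=\rho_0$ cannot be distinguished from $\beta_1=\rho_0+g$.

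For the other two cases, note that under $\beta=0$ some $j$ has probability at most $1/p$ of being the only selected covariate. If $\rho_0=o(r_0)$, take $\beta_j=\rho_0$, which has divergence $n\rho_0^2/2=o(L)$ from $\beta=0$. If $\rho_2=o(r_2)$, take $\beta_j=g$ with $\rho=\max(\rho_2,r_1)$. Given that $t$ is regular, its divergence is $o(L)$ by Lemma \ref{lem:prior}(i). In both cases (\ref{eqn:ent}) shows that the probability of selecting exactly $j$ tends to zero.

For sufficiency, use the dictionary $\{W_{K_2}\}$. By Lemmas \ref{lem:coord}(iv) and \ref{lem:decouple}, the criterion selects the right covariates w.h.p. Refit them in $W_K$. By Lemma \ref{lem:coord}(i), the fitted blocks are $z_j+o_p(1)$. Choose $B\to\infty$ with
\begin{equation}\label{eqn:B}
B\le\sqrt L,\qquad B\sqrt K=o\{n\min(\rho_1,\rho_2)^2\}.
\end{equation}
By Lemma \ref{lem:coord}(iii), w.h.p.\ $\|y_j\|<\sqrt K+B-1$ for the constant coefficients and $\|y_j\|>\sqrt K+B+1$ for the varying ones. Thresholding at $\sqrt K+B$ gives the right labels. $\Box$

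\bigskip
\textit{Proof of Theorem \ref{thm:lower}.} Suppose that a criterion is consistent. The first argument in the proof of Theorem \ref{thm:bench} applies along subsequences, so $\rho_1\ge cr_1$ for some $c>0$. Hence $\rho_1=o(\min(r_2,r_3))$. Use the prior with $\rho=\rho_1$, and put $a=n\rho_0^2\ge L$. From (\ref{eqn:eta}), Lemma \ref{lem:prior}(i), $\eta_*\le1$ and $d>1/2$, we get
\[
\KL(w)=o(L),\qquad n^{-1/2}\ll\eta\ll\eta_*,\qquad n\rho^4\to0.
\]
Lemma \ref{lem:prior}(ii) then gives $\|w\|^2=n+O_p(\sqrt n)$ and $\|w\|_\infty^2=O_p(\log n)$. Also $E\|P_0w\|^2\le1+\eta$.

We consider the three cases $\beta_1=0$, $\beta_1=\rho_0$ and $\beta_1=\rho_0+g$, with all other coefficients zero. By Markov's inequality we can fix, for each $n$, a regular $t$ and a realization of $(\mathcal D,\pi)$ with the following properties. The property in (c3) holds. In each of the three cases, the conditional probability that $\hat m$ has the right labels and satisfies the inequality in (c4) tends to one. From now on, probabilities are conditional on this choice.

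\textit{Step 1. What consistency requires.} Normalize the penalty of the empty model to zero. Let $\pi_0$ and $\pi_V$ be the penalties of the models with one covariate, assigned to the constants and to $V$ respectively. Put
\[
c_V=1-e^{(\pi_0-\pi_V)/n},\qquad T_V(z)=\|Q_Vz\|^2,\qquad R(z)=\|(I-P_0)z\|^2.
\]
With $z=X_1\circ Y$, the criterion of $V$ is at most that of the constant fit exactly when $T_V(z)\ge c_VR(z)$, with equality corresponding to a tie. Adding a constant vector to $z$ changes neither side. The second and third cases therefore give
\begin{align}
P\{T_V(\xi)\le c_VR(\xi)\mbox{ for all }V\}&\to1,\label{eqn:size}\\
P\{T_V(w)\ge c_VR(w)\mbox{ for some }V\}&\to1.\label{eqn:power}
\end{align}
In particular $0<c_V<1$ for all $V$.

In the second case the constant fit must also be at least as good as the empty model. There $\|P_0z\|^2\le2a$ and $\|z\|^2\ge2n/3$ w.h.p., so $e^{-\pi_0/n}\ge1-3a/n$. Consequently
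\[
e^{-\pi_V/n}=(1-c_V)e^{-\pi_0/n}\ge1-c_V-3a/n.
\]
Define
\[
\mathcal E=\{z:\ T_V(z)>(c_V+3a/n)\|z\|^2\mbox{ for some }V\}.
\]
If $X_j\circ Y\in\mathcal E$, then some model containing only covariate $j$ is strictly better than the empty model. So the first case gives
\begin{equation}\label{eqn:null}
P(X_j\circ\epsilon\in\mathcal E\mbox{ for some }j\le p)\to0.
\end{equation}

\textit{Step 2. The effect of $p$ irrelevant covariates.} We claim that every random vector $w'$ with $|w'|=|w|$ satisfies
\begin{equation}\label{eqn:mimic}
P(w'\in\mathcal E)\le2\KL(w')/L+o(1).
\end{equation}
For $v\in[0,\infty)^n$, let $\alpha(v)=P(X_1\circ v\in\mathcal E)$. The columns $X_j$ are independent, so (\ref{eqn:null}) says that $E\{1-\alpha(|\xi|)\}^p\to1$. Hence $\alpha(|\xi|)\le p^{-1/2}$ w.h.p. By Lemma \ref{lem:prior}(ii), the same is true of $\alpha(|w|)=\alpha(|w'|)$. The set $\mathcal E\cap\{z:\alpha(|z|)\le p^{-1/2}\}$ has standard Gaussian measure at most $p^{-1/2}$. Applying (\ref{eqn:ent}) to this set proves (\ref{eqn:mimic}).

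\textit{Step 3. Small spaces have no power.} Let $k_*=C_0(a/L)^2(M+L)$, with $C_0\ge1$ from Lemma \ref{lem:flip}. Call $V$ small if $k_V<k_*$, and large otherwise. Note that $\sqrt{Mk_*}=\sqrt{C_0}/\eta_*$ and $M\le k_*$.

Put $s_V^2=nc_V(1+\eta)$. Both $R(\xi)/n$ and $R(w)/n$ are $1+o_p(\eta)$. Thus (\ref{eqn:size}) implies
\begin{equation}\label{eqn:size2}
P(\|Q_V\xi\|>s_V\mbox{ for some }V)\to0.
\end{equation}
Apply Lemma \ref{lem:prior}(iii) to the set $\{z:T_V(z)\le nc_V(1-\eta)\mbox{ for all small }V\}$. Since $(1-\eta)^2\ge(1-2\eta)^2(1+\eta)$ for small $\eta$, we get
\begin{align}
&P\{T_V(w)\ge c_VR(w)\mbox{ for some small }V\}\nonumber\\
&\qquad\le P\{\|Q_V\xi\|>(1-2\eta)s_V\mbox{ for some small }V\}+o(1).\label{eqn:small}
\end{align}
Fix $B\ge2$. By Gaussian concentration, the spaces with $(1-2\eta)s_V>\sqrt{k_V}+B\sqrt M$ contribute at most $e^{M-B^2M/2}\le e^{1-B^2/2}$ to the right side. The other small spaces satisfy
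\[
2\eta s_V\le\Delta:=4\eta(\sqrt{k_*}+B\sqrt M),\qquad s_V\le\sqrt{k_V}+B\sqrt M+\Delta.
\]
Here $\Delta\sqrt M=O(\eta/\eta_*)\to0$. By Lemma \ref{lem:anti} and (\ref{eqn:size2}), their contribution tends to zero. Letting $B\to\infty$ shows that the left side of (\ref{eqn:small}) tends to zero.

\textit{Step 4. Large spaces admit an irrelevant covariate.} By (\ref{eqn:power}) and Step 3, w.h.p.\ there is a large $V=V(w)$ with
\[
T_V(w)\ge c_VR(w)\ge c_V\|w\|^2-a.
\]
Choose the first such $V$, or any fixed large space if there is none. Lemma \ref{lem:flip} gives $w'$ with $|w'|=|w|$, $\KL(w')\le L/4+o(L)$, and $T_V(w')\ge c_V\|w'\|^2+7a$ w.h.p. Since $\|w'\|^2\le2n$ w.h.p., it follows that $P(w'\in\mathcal E)\to1$. But (\ref{eqn:mimic}) bounds this probability by $1/2+o(1)$, a contradiction. $\Box$

\bigskip
\textit{Proof of Theorem \ref{thm:upper}.} By Lemma \ref{lem:decouple}, it suffices to show that w.h.p.
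\begin{equation}\label{eqn:goal}
D(y_j)\le a_0/16,\qquad D(y_j)\le-1,\qquad D(y_j)\ge1
\end{equation}
for all zero, constant and varying coefficients respectively. By Lemma \ref{lem:coord}(iv), $D_2$ obeys the first two bounds, and obeys the third for coefficients of type (c). If $r_2\le r_3$, then $\rho_1\gg r_2$ and $D_2$ also handles type (b), so we take $\mathcal D=\{W_{K_2}\}$. Otherwise $\rho_1\gg\max(r_1,r_3)$, and we add random spaces as follows.

Let $\eta_0=\max(K^{-1/2},\eta_*)$. Replacing $n\rho_0^2$ by $a_0$ in $\eta_*$ does not change $\eta_0$. Choose a spline space $W_{K_1}\subset W_K$ with $K_1\asymp(n/\eta_0)^{1/(2d+1)}$. Then
\[
nK_1^{-2d}\asymp K_1\eta_0\ll n\rho_1^2,\qquad \eta_0^{-2}=O(K_1),\qquad L\eta_0^2\to0.
\]
Let $B\to\infty$ so slowly that $B\eta_0\le1$ and $BK_1\eta_0=o(n\rho_1^2)$. Put $\nu_j=\|y_j^{(K_1)}\|^2/K_1$. By Lemma \ref{lem:coord}, w.h.p.
\begin{equation}\label{eqn:nu}
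\nu_j\le1+C\eta_0\sqrt L,\qquad \nu_j=1+O_p(\eta_0),\qquad \nu_j\ge1+B\eta_0
\end{equation}
for all zero, constant and type (b) coefficients respectively.

Put $M'=\min(M,1/\eta_0)$ and $k=\lceil c\eta_0^{-2}/M'\rceil$, where $c>0$ is a small constant. Constants written $C$ below do not depend on $c$. For large $n$,
\begin{equation}\label{eqn:k}
cM'\le c/\eta_0\le k\le 2c\eta_0^{-2}/M'\le\min\{K_1/2,\ 2c(a_0/L)^2(M'+L)\}.
\end{equation}
For the last bound, use $\eta_0^{-2}\le(a_0/L)^2M(M+L)$ if $M'=M$, and $\eta_0^{-2}=M'^2$ otherwise. Draw $J'=\lfloor e^{M'}\rfloor-1\ge1$ independent, uniformly distributed $k$-dimensional subspaces of $R^{K_1}$. Adjoin the constants to each, and add the resulting subspaces of $W_{K_1}$ to the dictionary. It has at most $e^M$ members and satisfies (c3).

Over these spaces, $\max_V\|Q_Vy_j\|^2=\nu_jU_j$. By rotation invariance, each $U_j$ is distributed as the maximum of $J'$ independent copies of $U\sim K_1\,\mathrm{Beta}(k/2,(K_1-k)/2)$. Define $H$ by $P\{U>H(x)\}=e^{-x}$. The density of $U$ is log-concave, so $H$ is concave. Since $EU=k$ and $\mathrm{Var}\,U\le2k$, we have $H(1)\ge k-C\sqrt k$. Dasgupta and Gupta (2003, Lemma 2.2) show that $P(U\ge sk)\le\exp\{k(1-s+\log s)/2\}$ for $s>1$. This gives $H(x)\le k+2\sqrt{kx}+2x$. By concavity,
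\begin{equation}\label{eqn:slope}
H'(x)\le\frac{H(x)-H(1)}{x-1}\le C(\sqrt{k/x}+1),\qquad x\ge2.
\end{equation}
Let $x_*=2+\log J'\asymp M'$ and $u_*=H(x_*)$, so that $k/2\le u_*\le C(k+M')$. A union bound and integration of (\ref{eqn:slope}) give
\begin{equation}\label{eqn:tail}
P\big\{U_j>u_*+Cx\big(\sqrt{k/(x_*+x)}+1\big)\big\}\le e^{-x},\qquad x>0.
\end{equation}
In the other direction, $P\{U_j\le H(x_*-x)\}\le\exp(-e^{x-2})$ for $0<x<x_*$. Use this bound with (\ref{eqn:slope}) along subsequences on which $M'\to\infty$, and use Chebyshev's inequality along those on which $M'$ is bounded. Together with (\ref{eqn:tail}), we obtain
\begin{equation}\label{eqn:U}
U_j=u_*+O_p(\sqrt{k/M'})=u_*\{1+O_p(\eta_0)\}.
\end{equation}

Give each random space the charge $\tau_V=u_*(1+B\eta_0/2)$. Since $u_*\eta_0\ge c/2$ and $B\to\infty$, (\ref{eqn:nu}) and (\ref{eqn:U}) prove (\ref{eqn:goal}) for the at most $S$ coefficients of types (a) and (b). For the zero coefficients, take $x=2L$ in (\ref{eqn:tail}). W.h.p., for all of them,
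\[
\nu_jU_j-\tau_V\le CL\sqrt{k/(M'+L)}+CL+C(k+M')\eta_0\sqrt L.
\]
By (\ref{eqn:k}), the first term is at most $C\sqrt c\,a_0$. Moreover $M'\eta_0\le1$, and
\[
k\eta_0\sqrt L=\sqrt k\,\sqrt{k\eta_0^2L}\le2ca_0\sqrt{(M'+L)/(M'L)}\le3ca_0.
\]
As $L=o(a_0)$, the sum is at most $a_0/16$ when $c$ is small and $n$ is large. $\Box$

\bigskip
\textit{Proof of Theorem \ref{thm:double}.} In the coordinates $b_j=\Phi^Tf_j(t)$, the proximal map $\Psi$ of the penalty on one block is a composition of two soft thresholds (Jenatton et al., 2011):
\[
\Psi(x,y)=\Big(1-\frac{\lambda_1}{\|(x,y')\|}\Big)_+(x,y'),\qquad y'=\Big(1-\frac{\lambda_2}{\|y\|}\Big)_+y.
\]
A vector $b$ is a solution if and only if $b_j=\Psi\{b_j+Z_j^T(Y-Zb)\}$ for all $j$.

Let $\lambda_1+\lambda_2=O(\sqrt K)$, and let $\hat b$ be the minimizer restricted to the relevant covariates. Its first order conditions and Lemma \ref{lem:coord}(i) give $\|\hat b-\mu\|=O(\sqrt K)$ w.h.p. It follows that
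\[
\hat b_j+Z_j^T(Y-Z\hat b)=z_j+o(1)\quad\mbox{uniformly in }j\le p.
\]
By Lemma \ref{lem:coord}(ii), the conditions for the zero blocks hold strictly if
\begin{equation}\label{eqn:dual}
\{4L+(\sqrt K+2\sqrt L-\lambda_2)_+^2\}^{1/2}\le\lambda_1-1.
\end{equation}
Then $\hat b$ solves the full problem. It is the only solution, because all solutions have the same residual and the relevant blocks of $Z$ are linearly independent.

(i) Take $\lambda_1=3\sqrt L$ and $\lambda_2=\sqrt K+B$, with $B$ as in (\ref{eqn:B}). Then (\ref{eqn:dual}) holds. By Lemma \ref{lem:coord}(iii), w.h.p.\ $|x_j|>\lambda_1+1$ for types (a) and (b). Likewise $\|y_j\|<\lambda_2-1$ for type (a), $\|y_j\|>\lambda_2+1$ for type (b), and $\|y_j\|>\lambda_1+\lambda_2+1$ for type (c). The formula for $\Psi$ shows that all labels are right.

(ii) Consider refitting first. The path contains the empty model. With $\lambda_2=0$ and $\lambda_1$ just below $\max_j\|Z_j^TY\|$, it contains the best model with a single varying coefficient. With $\lambda_2>\|Y\|$ and $\lambda_1$ just below $\max_j|X_j^TY|/\sqrt n$, it contains the best model with a single constant coefficient. Both maximizers are unique w.h.p., since the subspaces involved are distinct by Lemma \ref{lem:coord}(i) and $Y$ has a conditional density. So (c3) and (c4) hold with $\mathcal D=\{W_K\}$, and Theorem \ref{thm:lower} applies.

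Now suppose that the shrunken version is consistent. As before, $cr_1\le\rho_1=o(\min(r_2,r_3))$. This implies $n(\rho_0^2+\rho_1^2)=O(\sqrt{KL})=o(K)$. When only $\beta_1$ is nonzero, $Z_1^TY=z_1$. A solution with only its first block nonzero then has $\hat b_1=\Psi(z_1)$ and
\[
\RSS_\lambda=\|Y\|^2-\|z_1\|^2+\|z_1-\hat b_1\|^2,
\]
where $\|Y\|^2-\|z_1\|^2=n\{1+o_p(1)\}$.

Take $\beta_1=1/2$. A constant fit has $\|z_1-\hat b_1\|^2\ge\|y_1\|^2=K+o_p(K)$. The choice $\lambda_1=\lambda_2=0.6\sqrt K$ satisfies (\ref{eqn:dual}) and gives a varying fit. Since $x_1\gg\sqrt K$, that fit has $\|z_1-\hat b_1\|^2=0.72K+o_p(K)$. Consistency therefore requires $\pi(0,1)\ge\pi(1,0)+K/4$.

Next take $\beta_1=\rho_0+g$ with $\rho=\rho_1$. Then $x_1=o_p(\sqrt K)$ and $\|y_1\|=\sqrt K\{1+o_p(1)\}$. At any $\lambda$ that gives the right labels, the first order condition for the second block and Lemma \ref{lem:coord}(i) yield
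\[
\lambda_1+\lambda_2\ge\|Z_2^T(Y-Z_1\hat b_1)\|=\sqrt K\{1+o_p(1)\}.
\]
Thus $\|\hat b_1\|\le|x_1|+(\|y_1\|-\lambda_1-\lambda_2)_+=o_p(\sqrt K)$. Such a fit improves on the residual sum of squares of the empty model by only $o_p(K)$. Consistency requires $\pi(0,1)\le\pi(0,0)+o(K)$, which contradicts the previous paragraph. $\Box$

\bigskip
The next three lemmas were used for the lower bounds.

\begin{lem}\label{lem:prior} For regular $t$, the following hold.
\begin{itemize}
\item[(i)] $\KL(w)\le J\eta^2/2\le Cn^2\rho^{4+1/d}$.
\item[(ii)] If $n\rho^4\to0$, the total variation distance between $|w|$ and $|\xi|$ tends to zero.
\item[(iii)] If $\eta<1$, then $P(w\notin A)\le P(\xi/\sqrt{1-\eta}\notin A)$ for every closed symmetric convex set $A$.
\end{itemize}
\end{lem}
\textit{Proof.} The likelihood ratio of $w$ to $\xi$ is $\prod_le^{-\|g_l\|^2/2}\cosh(g_l^Tz)$. Its second moment is $\prod_l\cosh\|g_l\|^2\le e^{J\eta^2/2}$, which gives (i). The conditional law of $|w|$ does not depend on the signs $\omega_l$. Its likelihood ratio to $|\xi|$ has second moment $\prod_i\cosh\{g(t_i)^2\}\le e^{Cn\rho^4}$, which gives (ii).

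For (iii), let $G=N(0,(1-\eta)^{-1}I)$. The density $f$ of $w$ with respect to $G$ is proportional to $e^{-\eta\|z\|^2/2}\prod_l\cosh(g_l^Tz)$. It is even, and it is log-concave because $\sum_lg_lg_l^T\le\eta I$. The Gaussian correlation inequality (Royen, 2014) states that $G(A\cap A')\ge G(A)G(A')$ for closed symmetric convex sets. Take $A'=\{f\ge s\}$ and integrate over $s>0$ to get $P(w\in A)\ge G(A)$. $\Box$

\medskip
The following lemma adapts the argument of Nazarov (2003) for polytopes. For related anti-concentration bounds, see Chernozhukov, Chetverikov and Kato (2015) and, for norms of Gaussian projections, arXiv:2612.24214. We need a bound on a ratio of tail probabilities, so we give the proof.

\begin{lem}\label{lem:anti} Let $Q_V$ be finitely many orthogonal projections of ranks $k_V\ge1$. Suppose that $s_V\le\sqrt{k_V}+u$ with $u\ge0$, and put $F=\max_V(\|Q_V\xi\|-s_V)$. For $\Delta\ge0$,
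\[
P(F>-\Delta)\le e^{6(1+u)\Delta}P(F>0).
\]
\end{lem}
\textit{Proof.} Let $f$ be the density of $\chi_k$, and let $s=\sqrt k+u$. For $0\le x\le1/(2u+2)$,
\[
f(s+x)/f(s)=(1+x/s)^{k-1}e^{-sx-x^2/2}\ge e^{-(2u+1)x-x^2}\ge e^{-1}.
\]
So the hazard rate at $s$ is at most $6(1+u)$. By log-concavity, the same bound holds at all smaller arguments.

Order the projections, and let $A_V$ be the event that $V$ is the first to attain the maximum. Condition on $(I-Q_V)\xi$ and on the direction of $Q_V\xi$. The length $r=\|Q_V\xi\|$ still has the $\chi_{k_V}$ law. Every other $\|Q_{V'}\xi\|$ is a 1-Lipschitz function of $r$, so $A_V$ has the form $\{r>r'\}$, up to an endpoint. The hazard bound gives
\[
P\{r>\max(r',s_V-\Delta)\}\le e^{6(1+u)\Delta}P\{r>\max(r',s_V)\}.
\]
Integrate, and sum over $V$. $\Box$

\begin{lem}\label{lem:flip} There is an absolute constant $C_0$ with the following property. Let $a\ge L\gg\log^2n$. Consider at most $e^M$ orthogonal projections $Q_V$, with diagonal entries at most $1/2$ and ranks at least $C_0(a/L)^2(M+L)$. Suppose that $\KL(w)=o(L)$ and $\|w\|_\infty^2=O_p(\log n)$, and let $V=V(w)$ be any measurable choice. Then there is a random vector $w'$ with $|w'|=|w|$ and $\KL(w')\le\KL(w)+L/4$, such that w.h.p.
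\[
\|Q_Vw'\|^2\ge\|Q_Vw\|^2+8a.
\]
\end{lem}
\textit{Proof.} Put $N=M+L$. For one of the projections $Q$, of rank $k\ge C_0N$, let $A$ be $Q$ with its diagonal set to zero. Put $\sigma_i^2=\sum_lA_{il}^2=Q_{ii}(1-Q_{ii})$. Then $\|A\|\le1$ and $k/2\le\sum_i\sigma_i^2\le k$. We claim that w.h.p., for all the projections at once,
\begin{equation}\label{eqn:good}
|w^TAw|\le C_1\sqrt{kN},\quad \max(\|Aw\|,\|\sigma\circ w\|)\le3\sqrt k,\quad \sum_i\sigma_i|w_i(Aw)_i|\ge c_1k,
\end{equation}
where $C_1$ and $c_1$ are absolute constants.

First replace $w$ by $\xi$. Each of the first two bounds fails with probability at most $2e^{-N}$, by the Hanson--Wright inequality and Gaussian concentration. The sum in the third is at least
\[
\sum_i\sigma_i\min(|\xi_i|,1)\min(|(A\xi)_i|,\sigma_i).
\]
This is a $2\sqrt k$-Lipschitz function of $\xi$. Since $\xi_i$ is independent of $(A\xi)_i\sim N(0,\sigma_i^2)$, its mean is at least $2c_1k$, where $c_1=\{E\min(|\xi_1|,1)\}^2/4$. For large $C_0$, it is below $c_1k$ with probability at most $e^{-N}$. The set on which (\ref{eqn:good}) fails for some projection thus has Gaussian measure at most $5e^{-L}$. The claim follows from (\ref{eqn:ent}).

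Now take $Q=Q_{V(w)}$, and put $C_2=(4C_1+1)/c_1\ge1$ and
\[
\theta=C_2\sqrt{N/k},\qquad h=\frac L{8C_2^2N},\qquad \psi_i=\sigma_i\,\mathrm{sign}\{w_i(Aw)_i\}.
\]
We have $h\le1/8$, and $\theta\le c_1/36$ if $C_0$ is large. Given $w$, draw independent signs $\zeta_i$ with $P(\zeta_i=-1)=h(1-\theta\psi_i)$, and let $w'=\zeta\circ w$.

Flipping the signs of $\xi$ independently with probability $h$ preserves its law. The chain rule and data processing therefore give
\[
\KL(w')\le\KL(w)+E\sum_i\frac{(h\theta\psi_i)^2}{h(1-h)}\le\KL(w)+2hC_2^2N=\KL(w)+L/4.
\]

The diagonal part of the quadratic form is unchanged, so $\|Qw'\|^2-\|Qw\|^2=w'^TAw'-w^TAw$. Put $\bar w=E(w'\mid w)=(1-2h)w+2h\theta\,\psi\circ w$. Since $A$ has zero diagonal, on (\ref{eqn:good}) the conditional mean of this difference is
\[
\bar w^TA\bar w-w^TAw\ge-4hC_1\sqrt{kN}+2h\theta c_1k-36h^2\theta^2k\ge h\sqrt{kN}.
\]
With $v_i=\mathrm{Var}(w_i'\mid w)\le8h\|w\|_\infty^2$, the conditional variance is
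\[
4\sum_iv_i(A\bar w)_i^2+2\sum_{i,l}A_{il}^2v_iv_l\le Chk(1+\|w\|_\infty^4),
\]
because $\|A\bar w\|\le6\sqrt k$. Its ratio to $h^2kN$ is $O_p(\log^2n/L)=o_p(1)$. By Chebyshev's inequality, the difference is w.h.p.\ at least
\[
h\sqrt{kN}/2\ge\sqrt{C_0}\,a/(16C_2^2).
\]
This exceeds $8a$ for large $C_0$. $\Box$

\bigskip
The last two lemmas use the notation for the upper bounds.

\begin{lem}\label{lem:coord} Let $W_k\subset W_K$ be any given sequence of the spline spaces. The following hold w.h.p.
\begin{itemize}
\item[(i)] $\max_{j\ne l}\|Z_j^TZ_l\|=o(1/K)$, $\max_j\|Z_j^Te-\xi_j\|=o(K^{-1/2})$, $\max_j\|\xi_j\|\le2\sqrt K$, and $\|e\|^2=n+O_p(\sqrt n)$.
\item[(ii)] For all $j$ with $\beta_j=0$, we have $x_j^2\le4L$ and $\|y_j^{(k)}\|\le\sqrt k+2\sqrt L$.
\item[(iii)] For $\beta_j\ne0$, we have $x_j=\sqrt n\bar\beta_j+O_p(1)$ and $\|y_j^{(k)}\|^2=k+\delta+O_p(\sqrt{k+\delta})$, where $\delta=\|Q_{W_k}\beta_j(t)\|^2$. If $n\|\beta_j\|_c^2\to\infty$, then $\delta\ge n\|\beta_j\|_c^2/2-Cnk^{-2d}$.
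\item[(iv)] $D_2(y_j)\le4L$ for all zero coefficients, $D_2(y_j)\le-1$ for the nonzero constants, and $D_2(y_j)\ge n\|\beta_j\|_c^2/4$ if $\|\beta_j\|_c\gg r_2$.
\end{itemize}
\end{lem}
\textit{Proof.} For $j\ne l$, the matrix $Z_j^TZ_l=\sum_iX_{ij}X_{il}\Phi_i\Phi_i^T$ is a Rademacher series with variance parameter $v\le CK/n$. The norm of such a series exceeds $x$ with probability at most $2(K+1)e^{-x^2/(2v)}$ (Tropp, 2012). A union bound gives $\max_{j\ne l}\|Z_j^TZ_l\|\le C\sqrt{KL/n}=o(1/K)$.

Next, $e-\epsilon=\sum_lX_l\circ\gamma_l$, where $\gamma_l=(I-\Phi\Phi^T)\beta_l(t)$. At most $S$ of these vectors are nonzero, and $\|\gamma_l\|^2\le CnK^{-2d}=O(\sqrt K)$. This gives the statement about $\|e\|^2$. We have $Z_l^T(X_l\circ\gamma_l)=0$. For $j\ne l$, the vector $Z_j^T(X_l\circ\gamma_l)$ is a Rademacher series with variance parameter at most $CK^{1-2d}$. All these vectors therefore have norm $O(\sqrt LK^{1/2-d})=o(K^{-1/2})$.

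The bound on $\xi_j$ and part (ii) follow from Gaussian concentration and a union bound. The expansions in (iii) follow from Chebyshev's inequality. So does $\|(I-P_0)\beta_j(t)\|^2\ge n\|\beta_j\|_c^2/2$, since $\beta_j$ is bounded. Subtracting the squared approximation error gives the bound on $\delta$. Part (iv) follows from (ii) and (iii) with $k=K_2$. $\Box$

\begin{lem}\label{lem:decouple} Let $\rho_0\gg r_0$ and $\rho_2\gg r_2$. Suppose that all $\tau_V\ge0$, and that w.h.p.\ $D(y_j)\le a_0/16$ for all zero coefficients. Then w.h.p.\ the minimizer of the criterion selects exactly the relevant covariates. It labels such a covariate varying if $D(y_j)\ge1$, and constant if $D(y_j)\le-1$.
\end{lem}
\textit{Proof.} Let $G(b)=\sum_j(\|b_j-z_j\|^2-\|\xi_j\|^2)$. By Lemma \ref{lem:coord}(i), uniformly over $b$ with at most $S$ nonzero blocks,
\begin{equation}\label{eqn:G}
\|Y-Zb\|^2-\|e\|^2=G(b)+o(1+\|b-\mu\|^2/K),\qquad G(b)\ge\tfrac12\|b-\mu\|^2-CK.
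\end{equation}
The function $G(b)+\pi(m)$ is a sum over covariates. Minimizing its $j$th term amounts to choosing the largest of the scores
\[
0,\qquad x_j^2-a_0/8,\qquad x_j^2-a_0/8+D(y_j),
\]
which belong to the labels zero, constant and varying. For zero coefficients, the first score exceeds the others by at least one. For nonzero coefficients, the best score is at least $a_0/8$. Indeed $x_j^2\ge a_0/2$ for types (a) and (b), and $D_2(y_j)\ge n\rho_2^2/4\ge a_0/4$ for type (c). So the termwise minimizer $(m^*,b^*)$ contains exactly the relevant covariates and is an admissible model.

Compare it with the model that uses $W_{K_2}$ for each relevant covariate, taking $b_j$ to be the projection of $\mu_j$. This gives $G(b^*)+\pi(m^*)\le CK$. By (\ref{eqn:G}), both $\|b^*-\mu\|^2$ and $\pi(m^*)$ are $O(K)$.

Let $(\hat m,\hat b)$ minimize the criterion. Since $\IC(\hat m)\le\IC(m^*)$ and $\pi\ge0$, we have $\RSS(\hat m)\le\|e\|^2+O(K)$. Hence $\|\hat b-\mu\|^2=O(K)$ as well. For $b=b^*$ and $b=\hat b$, (\ref{eqn:G}) and $K=o(\sqrt n)$ now give
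\[
n\log(\|Y-Zb\|^2/\|e\|^2)=G(b)+o_p(1).
\]
Therefore $G(\hat b)+\pi(\hat m)\le G(b^*)+\pi(m^*)+o_p(1)$. Every label in $\hat m$ thus has a score within $o_p(1)$ of the best, uniformly in $j$, and the conclusions follow. $\Box$

\section*{References}
\begin{description}\small
\item Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \textit{Probab. Theory Related Fields} 138, 33--73.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \textit{Electron. J. Stat.} 11. arXiv:1508.06660.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \textit{Biometrika} 95, 759--771.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \textit{Probab. Theory Related Fields} 162, 47--70.
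\item Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \textit{Random Structures Algorithms} 22, 60--65.
\item de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised edition. Springer.
\item Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. \textit{J. R. Stat. Soc. B} 75, 531--552.
\item Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \textit{Ann. Statist.} 31, 1600--1635.
\item Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \textit{J. Math. Sci.} 199, 184--201.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
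\item \textit{Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations} (2026). arXiv:2612.24214.
\item Jenatton, R., Mairal, J., Obozinski, G. and Bach, F. (2011). Proximal methods for hierarchical sparse coding. \textit{J. Mach. Learn. Res.} 12, 2297--2334.
\item Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \textit{Ann. Statist.} 43, 1273--1299.
\item Lian, H. (2010). Flexible shrinkage estimation in high-dimensional varying coefficient models. arXiv:1008.2271.
\item Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure. \textit{Lecture Notes in Math.} 1807, 169--187.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East J. Theor. Stat.} 48, 139--145.
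\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12, 389--434.
\item Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. \textit{J. R. Stat. Soc. B} 71, 671--683.
\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \textit{Biometrika} 92, 937--950.
\end{description}

\end{document}
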